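# Nested Periodical Moving Averages Attain the Optimal Memory–Sample Trade-off for Stable Least-Squares Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Every stored moving average of gradients costs a copy of the model's memory. The Periodical Moving Average (PMA) was proposed as a better use of that memory than the Exponential Moving Average (EMA), but its theory shows no advantage in rate. We determine what scheduling can gain on streaming Gaussian least squares with eigenvalues $\lambda_i\le i^{-\nu}$, $\nu>1$. We consider all optimizers that step along $M$ moving averages with predetermined nonnegative coefficients. We require stability: the expected loss must not spike, even after a displacement of the weights. Up to logarithmic factors, learning all eigenvalues above $1/\kappa$ then takes $\kappa^{1/\theta_M}$ samples, where
$$\theta_M=\min\{2,\ \nu(1-(1-1/\nu)^M)\}.$$
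A nested PMA attains this bound, and no schedule in the class improves on it. For every $M\ge3$, stable constant-coefficient EMAs are polynomially slower, whatever their tuning and fixed accumulation length. At $\nu=2$, matching $M$ periodical averages takes at least $2^{M-1}$ EMAs.

## 1 INTRODUCTION

A memory-limited device offers small micro-batches and room for only a few optimizer buffers. Gradient accumulation (GA) and momentum both spend those buffers on averaging out noise. Liu et al. [2025] argued that an EMA spends them badly, because it discounts gradients that are still informative. Their PMA averages uniformly within periods and mixes small update steps with large ones. They report a speedup of about $2\times$ in post-training.

Their regret bound has the same order as Adam's, so the motivating question remains open. *With a fixed number of buffers, how fast can training be while its trajectory stays under control, and can periodical averaging do something that EMAs cannot?*

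We answer this for least squares with a power-law spectrum, a standard model of training near a fixed network. If $n$ samples suffice to learn eigenvalues down to $n^{-\theta}$, we call $\theta$ the *exponent* of the method. SGD has exponent 1. Suitably scheduled momentum reaches $2-1/\nu$ [Yarotsky and Velikanov, 2024, Ferbach et al., 2025], and infinite memory approaches $\min\{2,\nu\}$ [Yarotsky, 2025]. We find the exact interpolation between these values.

The gain from periods comes from time-sharing. An EMA ties a buffer to one time scale for the whole run. A buffer that can be frozen and reset can serve many time scales in turn.

Our contributions, for stable optimizers with predetermined nonnegative coefficients, are:

- We construct a nested PMA with $M$ averages and exponent $\theta_M$ (Theorem 1).
- We prove that no schedule, however irregular, has a larger exponent (Theorem 2). In particular, $2-1/\nu$ is optimal for one momentum buffer plus the current gradient.
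- We show that $M$ constant-coefficient EMAs have a strictly smaller exponent for every $M\ge3$ (Theorem 3).
- We show that the exponent stays below $\nu$ for each fixed $M$ even if stability is required only of the undisturbed run (Theorem 4).

## 2 PRELIMINARIES

### 2.1 BACKGROUND: STREAMING LEAST SQUARES

Fix $\nu>1$ and put $q=1-1/\nu$. A *problem* consists of features $z\sim N(0,H)$ in any finite dimension, labels $\langle z,x^*\rangle+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2)$, and a starting point $x_0$. The eigenvalues of $H$ satisfy $0<\lambda_i\le i^{-\nu}$. The loss and excess loss are
$$L(x)=\sigma^2+R(x),\qquad R(x)=\|x-x^*\|_H^2 .$$
Step $t$ uses one fresh sample to form $g_t=(\langle z_t,x_t-x^*\rangle-\varepsilon_t)z_t$.

### 2.2 MOVING-AVERAGE OPTIMIZERS

**Definition 1.** An *$M$-average method* with $n$ steps starts from zero buffers and performs, for $t=0,\dots,n-1$,
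$$m_{j,t}=\beta_{j,t}m_{j,t-1}+\alpha_{j,t}g_t\quad(1\le j\le M),\qquad x_{t+1}=x_t-\sum_{j=1}^M\gamma_{j,t}m_{j,t}.\tag{1}$$
The coefficients are arbitrary nonnegative numbers fixed in advance.

The current gradient counts as an average with $\beta=0$. Steps with $\gamma=0$ implement GA, so every batch-size schedule is included. SGD, heavy-ball momentum and the first-moment recursion of AdamW-PMA have $M=1$. Nesterov momentum, DANA [Ferbach et al., 2025] and the numerator of AdEMAMix [Pagliardini et al., 2025] have $M=2$.

An *EMA method* is the following special case. It averages $K$ consecutive gradients into $\bar g$, then sets $m_j\leftarrow\beta_jm_j+\bar g$ and $x\leftarrow x-\sum_j\gamma_jm_j$. The constants $K$, $\beta_j\in[0,1]$ and $\gamma_j\ge0$ may be tuned to the horizon $n$, which is a multiple of $K$.

### 2.3 THE DILEMMA: SPEED AND STABILITY

Long steps can accelerate quadratic optimization, but they amplify disturbances and can carry the iterates far from the region where a quadratic model is credible. We formalize the two competing requirements.

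**Definition 2.** For $C\ge1$, a method is *$C$-stable* if the following holds on every problem. When a fixed vector $\delta$ is added to the weights at any one fixed time, with the buffers left unchanged,
$$\mathbb E\,L(x_t)\le C\big(L(x_0)+\|\delta\|_H^2\big)\qquad\text{for all }t\le n.\tag{2}$$

**Definition 3.** A method has *resolution $\kappa$* if $\mathbb E\,R(x_n)\le L(x_0)/4$ on every problem with $\lambda_{\min}\ge1/\kappa$.

On those problems, $k$ repetitions of such a method give expected excess loss at most $4^{-k}R(x_0)+\sigma^2/3$.

## 3 METHODOLOGY: NESTED PERIODICAL MOVING AVERAGE

### 3.1 HIGH-LEVEL IDEA

**Uniform averaging accelerates but retains noise.** Stepping along an undiscounted sum of gradients makes each eigendirection oscillate. This moves flat directions quickly, but noise builds up in the sharp ones.

**Inner periods remove the noise.** From time to time we freeze the outer buffer and run a complete period of the method with one buffer fewer. Inner periods of length $\ell$ occur about once per $\ell$ outer steps, for every dyadic $\ell$. Each eigendirection is then damped at the time scale that suits it, and all scales share the same inner buffers.

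### 3.2 DETAILED DESIGN

Set
$$\theta_1=1,\qquad \theta_j=\min\{2,\ 1+q\theta_{j-1}\}=\min\{2,\ \nu(1-q^j)\}.\tag{3}$$
Thus $1\le\theta_{j-1}\le\theta_j\le\min\{2,\nu\}$. In Algorithm 1, each occurrence of `g` is a fresh gradient at the current `x`.

**Algorithm 1: Nested PMA** (positive integers $J,B,U$)

```
for ℓ = 1, 2, 4, ..., 2^J:                         // one stage per ℓ
    repeat U times: Period(M, ℓ)

Period(1, ℓ):
    repeat Bℓ times: x ← x − g/B

Period(j, ℓ), for j ≥ 2:
    h ← ℓ^(θ_j/2 − 1) / 2
    repeat twice:
        Period(j−1, ℓ)
        for k = 0, ..., log2(ℓ): Sweep(j, k, h)

Sweep(j, k, h):
    m_j ← 0
    for t = 0, ..., 2^k:
        if t > 0, repeat B times:                  // one tick
            m_j ← m_j + g;  x ← x − h²m_j/(2B²);  m_j ← m_j + g
        for i = 0, ..., k:
            if (t mod 2^i) is in {0, 1, 2, 4, 8, ...}:
                Period(j−1, 2^i)                   // m_j is frozen
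```

Dividing $m_j$ by its number of terms gives a uniform running average, as in PMA. The algorithm is an $M$-average method: freezing a buffer is $(\beta,\alpha,\gamma)=(1,0,0)$, and resetting it is $\beta=0$. The dyadic offsets prevent the inner periods from resonating with the outer oscillation.

## 4 THEORETICAL ANALYSIS

Throughout, $M$ and $\nu$ are fixed, and $c$ denotes a constant that depends only on them. Proofs are in the appendices.

### 4.1 CONVERGENCE ANALYSIS

**Theorem 1.** *For every $\kappa\ge2$, there are $J,B,U$ for which Algorithm 1 is $4$-stable, has resolution $\kappa$, and uses at most $(2+\log\kappa)^c\,\kappa^{1/\theta_M}$ samples.*

**Theorem 2.** *Every $C$-stable $M$-average method with $n$ steps and resolution $\kappa\ge2$ satisfies*
$$\kappa\le(2C+\log n)^c\,n^{\theta_M}.$$

The optimal sample complexity of $4$-stable methods is therefore $\kappa^{1/\theta_M}$, up to logarithmic factors. A larger exponent forces $C$ to grow polynomially in $n$.

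**Theorem 3.** *Every $C$-stable EMA method with $M$ averages, $n$ steps and resolution $\kappa\ge2$ satisfies*
$$\kappa\le(2C+\log n)^c\,n^{\vartheta_M},\qquad \vartheta_M=2-\Big(\sum_{i=0}^{M-1}(\nu-1)^i\Big)^{-1}.$$
*Moreover, $\vartheta_M<\theta_M$ for all $M\ge3$ and $\nu>1$.*

The next result shows that the cost of finite memory does not depend on the displacement in Definition 2.

**Theorem 4.** *Suppose an $M$-average method with $n$ steps has resolution $\kappa\ge2$ and satisfies (2) for $\delta=0$. Then, with $r=1-1/(2\nu)$,*
$$\kappa\le(2C+\log n)^c\,n^{\nu(1-(qr^3)^M)}.$$

Theorems 1 and 2 also have a scaling-law form.

**Corollary 1.** *Let $0<\zeta\le1$. Consider problems with $\sigma=0$ in which, for every $\mu\le1$, the eigenvalues at most $\mu$ contribute at most $\mu^\zeta$ to $R(x_0)$. The best worst-case value of $\mathbb E\,R(x_n)$ among $4$-stable $M$-average methods is $n^{-\zeta\theta_M}$, up to powers of $\log n$.*

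### 4.2 RESOURCE OVERHEAD ANALYSIS

The first average in Algorithm 1 is the current gradient. The algorithm therefore stores $M-1$ buffers besides the weights and that gradient, along with $O(M)$ counters. Each sample is used for one gradient evaluation.

## 5 EVALUATION

We compare the proved exponents; we report no experiments. Each entry of Table 1 lists $\theta_M$, which nested PMA attains, followed by $\vartheta_M$, which no stable EMA method exceeds.

| | $M=1$ | $M=2$ | $M=3$ | $M=4$ | $M\to\infty$ |
|---|---|---|---|---|---|
| $\nu=3/2$ | 1, 1 | 4/3, 4/3 | **13/9**, 10/7 | **40/27**, 22/15 | 3/2, 3/2 |
| $\nu=2$ | 1, 1 | 3/2, 3/2 | **7/4**, 5/3 | **15/8**, 7/4 | 2, 2 |
| $\nu=3$ | 1, 1 | 5/3, 5/3 | **2**, 13/7 | **2**, 29/15 | 2, 2 |

*Table 1: Exponents of stable methods (larger is faster).*

**One average gains at most logarithmic factors.** For $M=1$, no stable schedule improves the exponent of SGD. This is consistent with the constant-factor speedups reported by Liu et al. [2025].

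**Periods can save exponentially many buffers.** At $\nu=2$, we have $\theta_M=2-2^{1-M}$ and $\vartheta_M=2-1/M$.

**Three averages can give full acceleration.** For $\nu\ge(3+\sqrt5)/2$, we have $\theta_3=2$, so $\tilde O(\sqrt\kappa)$ samples suffice. No stable EMA method with a fixed number of averages achieves this.

## 6 RELATED WORK

**Memory and power-law exponents.** The closest work is by Yarotsky and Velikanov [2024]. They prove that stable stationary methods with finite memory and horizon-independent parameters keep the exponent of SGD. They also derive the factor $2-1/\nu$ heuristically for a time-varying method. Ferbach et al. [2025] obtain this factor for DANA through a simplified ODE model. Yarotsky [2025] approaches $\min\{2,\nu\}$ for sufficiently hard targets with infinite memory, and gives finite-memory approximations. To our knowledge, no earlier work gives a tight trade-off in the number of averages under arbitrary stable schedules.

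**Stochastic momentum.** Kidambi et al. [2018] exhibit problems on which constant-parameter heavy-ball momentum fails to accelerate, and Jain et al. [2018] accelerate streaming least squares with a different parametrization. Morwani et al. [2026] study the batch-size trade-offs of such methods. Several EMAs are combined in aggregated momentum [Lucas et al., 2019] and in AdEMAMix. Lookahead [Zhang et al., 2019] is an earlier nested optimizer.

**Schedules.** Agarwal et al. [2021] accelerate with fractal sequences of long steps, whose amplification of disturbances is what Definition 2 limits. Ma and Zhang [2026] prove a lower bound for heavy-ball schedules on deterministic smooth convex problems.

**Borrowed tools.** Our ticks use the integrator of Verlet [1967]. Frictionless motion with velocity resets is used in Hamiltonian descent, for example by Fu and Wibisono [2025]. Inequality (7) below is a fluctuation–dissipation bound. Polynomial lower bounds are classical [Nemirovski and Yudin, 1983]. The volume argument in Lemma 3 is an $\ell_1$ analogue of the elliptical potential lemma [Abbasi-Yadkori et al., 2011].

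## 7 CONCLUSION

For stable nonnegative moving-average optimizers on power-law least squares, each additional average multiplies the gap between the optimal exponent and $\nu$ by $1-1/\nu$, until the exponent reaches 2. Nested periods attain this law. From three averages on, constant-coefficient EMAs cannot.

## LIMITATIONS

The results concern quadratic losses and predetermined nonnegative scalar coefficients. They do not cover signed coefficients, Adam's preconditioner or Lion's sign. Algorithm 1 needs $\nu$, and its logarithmic overhead grows with $M$, so we claim no speedup at practical sizes. We do not claim that the exponents in Theorems 3 and 4 are attained.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.

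J.-P. Berrut and L. N. Trefethen. Barycentric Lagrange interpolation. *SIAM Review*, 46(3), 2004.

D. Ferbach, K. Everett, G. Gidel, E. Paquette, and C. Paquette. Dimension-adapted momentum outscales SGD. *arXiv:2505.16098*, 2025.

Q. Fu and A. Wibisono. Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time. *arXiv preprint*, 2025.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.

Y. Liu, A. Li, C. Li, F. Yu, and B. Wang. Periodical moving average accelerates gradient accumulation for post-training. *UAI*, 2025.

J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.

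J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. *arXiv:2609.08656*, 2026.

D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. *arXiv:2606.19179*, 2026.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Pagliardini, P. Ablin, and D. Grangier. The AdEMAMix optimizer: Better, faster, older. *ICLR*, 2025.

L. Verlet. Computer "experiments" on classical fluids. I. *Physical Review*, 159, 1967.

D. Yarotsky. Corner gradient descent. *arXiv:2504.12519*, 2025.

D. Yarotsky and M. Velikanov. SGD with memory: Fundamental properties and stochastic acceleration. *arXiv:2410.04228*, 2024.

M. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: k steps forward, 1 step back. *NeurIPS*, 2019.

## A REDUCTION TO ONE EIGENDIRECTION

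Unrolling (1) gives $x_t=x_0-\sum_{s<t}W(t,s)g_s$, where $W=\sum_jW_j$ and
$$W_j(t,s)=\alpha_{j,s}\sum_{v=s}^{t-1}\gamma_{j,v}\prod_{u=s+1}^{v}\beta_{j,u}.$$
These matrices are indexed by $\{0,\dots,n\}$. They are strictly lower triangular, nonnegative, and nondecreasing in $t$. Define
$$G_\lambda=(\mathrm{Id}+\lambda W)^{-1},\qquad T_\lambda=\mathrm{Id}-G_\lambda=\lambda G_\lambda W,\qquad V_t(\lambda)=\sum_sT_\lambda(t,s)^2 .$$

Write $e_s=x_s-x^*$. The errors $g_s-He_s$ are martingale differences with conditional covariance $L(x_s)H+He_se_s^\top H$. This lies between $\sigma^2H$ and $2L(x_s)H$.

Fix a unit eigenvector $u$ with eigenvalue $\lambda$, and put $y_t=\sqrt\lambda\langle e_t,u\rangle$. Then $R(x_t)$ is the sum of $y_t^2$ over an eigenbasis. If $\delta$ is added at time $a$, linearity and the orthogonality of martingale differences give
$$\begin{gathered}\mathbb E\,y_t=(G_\lambda\mathbf 1)_t\,y_0+(G_\lambda\mathbf 1_{\ge a})_t\sqrt\lambda\langle\delta,u\rangle,\\ \sigma^2V_t(\lambda)\le\operatorname{Var}y_t\le2V_t(\lambda)\max_{s<t}\mathbb E\,L(x_s).\end{gathered}\tag{4}$$
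Note that $V_t(\lambda)$ is the variance of $y_t$ in the *scalar model* $g=\lambda e+\sqrt\lambda\,\xi$, where the noise terms $\xi$ are centered, uncorrelated and of unit variance.

## B PROOF OF THEOREM 1

In this appendix, $\lesssim$ hides a factor $(J+2)^c$ that is independent of $B$, $\ell$ and $\lambda$. We first work in the scalar model with $\lambda\in(0,1]$.

**Ticks are rotations.** In a sweep, put $\eta=h/B\le1/2$ and
$$v=-\frac{\eta\,m_j}{2\sqrt{1-\eta^2\lambda/4}}.$$
Call each of the $B$ repetitions in a tick a *pass*. By direct computation, a noiseless pass acts as
$$(y,v)\mapsto(y\cos\phi+v\sin\phi,\ -y\sin\phi+v\cos\phi),\qquad \sin(\phi/2)=\eta\sqrt\lambda/2.$$
A tick therefore rotates by $\omega=B\phi\in[h\sqrt\lambda,2h\sqrt\lambda]$, and $\omega\le1$. The two noise terms of a pass amount to perturbations of $v$ just before and just after the rotation. Their variances sum to at most $h^2\lambda/B$ per tick.

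**Energy.** Let the energy be $y^2$ plus the sum of $v^2$ over all sweeps in progress. Without noise, passes preserve it, and SGD steps and the ends of sweeps cannot increase it. A perturbation of $y$ made outside a pass is thus never amplified. One made in the middle of a pass has its energy multiplied by at most $16/15$ before that pass ends.

**Lemma 1.** *Let $\ell\le2^J$ be a power of two, $\chi=\min\{1,\ell^{\theta_j}\lambda\}$ and $\tau=\lambda^{1/\nu}/B$. Then $\mathrm{Period}(j,\ell)$ uses $\lesssim B\ell$ samples, and:*

*(a) it multiplies the mean of $y$ by a factor $Q\in[0,1]$ with $\chi\lesssim1-Q\lesssim\chi$;*

*(b) at every moment, the noise it has added to $y$ has variance $\lesssim\tau\chi$.*

*Proof.* For $j=1$, we have $Q=(1-\lambda/B)^{B\ell}$. A geometric sum bounds the variance by $(\lambda/B)(1-Q^2)$, and the claims follow.

Let $j\ge2$, and write $\theta=\theta_j$, $\theta'=\theta_{j-1}$. Call an inner $\mathrm{Period}(j-1,2^i)$ a *damper of scale $i$*. It leaves $v$ unchanged and multiplies $y$ by its own factor $Q'\in[0,1]$.

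A *block* of length $2^u$ runs between consecutive multiples of $2^u$ ticks and includes the dampers at both ends. It contains $\lesssim1+2^{u-i}$ dampers of scale $i$. This gives the sample count.

Let $Z$ denote the sum of $1-Q'$ over a stretch of a sweep. By induction and $\theta'\ge1$,
$$Z\lesssim\ell^{\theta'}\lambda\ \text{ for a whole sweep},\qquad Z\lesssim1+2^{u\theta'}\lambda\ \text{ for a block of length }2^u.\tag{5}$$

We use two facts about a sweep. First, start a noiseless stretch from a unit vector $(y,v)$. Let $D=\sum(1-Q'^2)y^2$ be the energy lost, where $y$ is evaluated just before each damper. By Cauchy–Schwarz, the distance between the state and the freely rotating state is at most
$$\sum(1-Q')|y|\le\sqrt{ZD}.\tag{6}$$

Second, by induction each completed damper adds variance at most $\tau'(1-Q'^2)$ to $y$, for some $\tau'\lesssim\tau$. Let $\Phi$ be the $2\times2$ transition matrix since the start of the sweep. The covariance due to completed dampers satisfies
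$$\mathrm{Cov}\preceq\tau'(\mathrm{Id}-\Phi\Phi^\top).\tag{7}$$
Indeed, rotations preserve this inequality. A damper applies $P=\mathrm{diag}(Q',1)$ and adds at most $\tau'(\mathrm{Id}-P^2)$, which also preserves it. Completed dampers therefore contribute at most $\tau'(1-\Phi_{11}^2)$ to $\operatorname{Var}y$.

A complete sweep multiplies the mean of $y$ by its final $\Phi_{11}\in[-1,1]$. The period runs its body twice, so $Q$ is the square of the product of these factors and that of $\mathrm{Period}(j-1,\ell)$. In particular, $Q\in[0,1]$.

*Case 1: $\ell^{\theta'}\lambda\le1$.* By (5), every sweep has $Z\lesssim\chi\le1$.

Start a sweep from $(1,0)$. After $t$ ticks we have $|v|\le t\omega$, so the next tick changes $y$ by at most $(t+1)\omega^2$. Hence, at all moments outside dampers, $1-\Phi_{11}\le\min\{2,\ell^2\omega^2+Z\}\lesssim\chi$. This proves $1-Q\lesssim\chi$. By (7), it also bounds the damper noise by $\lesssim\tau\chi$.

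For the lower bound in (a), take the largest $k\le\log_2\ell$ with $2^k\omega\le1$. Let that sweep map $(1,0)$ to $(y,v)$. By (6),
$$\chi\lesssim\sin^2(2^k\omega)\le2v^2+2ZD\lesssim v^2+D=1-y^2\le1-Q.$$

Finally, a unit perturbation of $v$ changes $y$ by at most $\min\{1,\ell\omega\}$ during the sweep. The tick noise in $y$ thus has variance $\lesssim\ell h^2\lambda\chi/B$. This is at most $\tau\chi$, because
$$\ell h^2\lambda\le\ell^{\theta-1}\lambda\le(\ell^{\theta'})^q\lambda\le\lambda^{1/\nu}.$$

*Case 2: $\ell^{\theta'}\lambda>1$.* Now $\chi=1$. The call to $\mathrm{Period}(j-1,\ell)$ gives (a), and (7) bounds the damper noise. It remains to bound the tick noise.

Let $i\ge0$ be the smallest integer with $2^{i\theta'}\lambda\ge1$. Then $2^i\le\ell$ and $2^{i\theta'}\lambda\le4$. Dampers of scale $i$ have $1-Q'\gtrsim1$, and blocks of length $2^i$ have $Z\lesssim1$.

Take the largest $u\le i$ with $2^u\omega\le1$. Such a block contains a damper of scale $i$ at its start and another $2^u$ ticks later. Starting from any unit vector, $y^2\lesssim D$ just before each of them. By (6), the same bound holds for the freely rotating state at both moments. The two free $y$-values have absolute values summing to at least $\frac12\sin(2^u\omega)$. Therefore
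$$D\gtrsim\psi:=\min\{1,2^i\omega\}^2 .$$

Alternate blocks are disjoint, and each removes a fraction $\gtrsim\psi$ of the energy. Summing a geometric series, the tick noise has variance
$$\lesssim\frac{h^2\lambda}{B}\cdot\frac{2^i}{\psi}\le\frac1B\max\{2^ih^2\lambda,\ 2^{-i}\}.$$
This bound holds trivially for sweeps shorter than $2^i$. Both terms are small enough. We have $2^{-i}\le\lambda^{1/\theta'}\le\lambda^{1/\nu}$. Since $\theta\le2$ and $2^i\le\ell$,
$$2^ih^2\lambda\le2^{i(\theta-1)}\lambda\le(2^{i\theta'})^q\lambda\le4\lambda^{1/\nu}.$$

In both cases, an unfinished damper does not amplify the noise in $y$, and by induction it adds variance $\lesssim\tau\chi$. The period consists of $O(J+2)$ sweeps and direct calls, none of which amplifies earlier noise. This proves (b). ∎

**Proof of Theorem 1.** Let $J$ be the smallest integer with $2^{J\theta_M}\ge\kappa$. Put $\epsilon=1/(32(J+1))$ and $\mu_k=2^{-k\theta_M}$. By Lemma 1(a), we can choose $U\lesssim1$ so that stage $k$ (where $\ell=2^k$) multiplies the squared mean by at most $\epsilon$ whenever $\lambda\ge\mu_k$.

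By Lemma 1(b), the contribution of stage $k$ to $V_t(\lambda)$ is
$$\lesssim\lambda^{1/\nu}\min\{1,\lambda/\mu_k\}/B.\tag{8}$$
Summing over the spectrum,
$$\sum_i\lambda_i^{1/\nu}\min\{1,\lambda_i/\mu_k\}\le\sum_i i^{-1}\min\{1,4^J/i\}\lesssim1.$$
So some $B\lesssim1$ ensures $\sum_iV_t(\lambda_i)\le\epsilon$ for every problem and every $t$. By (4) and the energy bound,
$$\mathbb E\,L(x_t)\le\sigma^2+2R(x_0)+3\|\delta\|_H^2+2\epsilon\max_{s<t}\mathbb E\,L(x_s).$$
Induction on $t$ gives $4$-stability.

For $\delta=0$, the mean contributes at most $R(x_0)$, so the same argument gives $\mathbb E\,L(x_t)\le\frac43L(x_0)$. If also $\lambda_{\min}\ge1/\kappa$, then
$$\mathbb E\,R(x_n)\le\epsilon R(x_0)+3\epsilon L(x_0)\le L(x_0)/4.$$
The number of samples is $\lesssim2^J\le2\kappa^{1/\theta_M}$. ∎

## C PROOF OF THEOREM 2

In Appendices C–E, $\lesssim$ hides a factor $(2C+\log n)^c$, and $\|\cdot\|$ is the maximum absolute row sum.

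For an interval $I$ of indices, let $W_I$ be the principal submatrix. Put $A(I)=\|W_I\|$, which is the sum of its last row. This is the total learning rate spent inside $I$. Write $A=A(\{0,\dots,n\})$ and $\bar A=A+2$. By triangularity, restriction to an interval commutes with forming $G_\lambda$ and $T_\lambda$.

**Resolution requires $\kappa\le4A$.** Otherwise, take a noiseless one-dimensional problem with $\lambda=1/\kappa$. The Neumann series gives $(G_\lambda\mathbf1)_n\ge2/3$, so $\mathbb E\,R(x_n)\ge\frac49R(x_0)$. It therefore suffices to bound $A$.

**Consequences of stability.** For all $\lambda\in[0,1]$ and all $a,t$,
$$|(G_\lambda\mathbf1_{\ge a})_t|\le4C,\tag{9}$$
$$V_t(\lambda)\le4C\lambda^{1/\nu}.\tag{10}$$
For (9), apply (2) and (4) in dimension one with $\sigma=0$ and $x_0=x^*$. This gives the bound $\sqrt C$. For (10), take $H=\lambda\,\mathrm{Id}$ in dimension $\lfloor\lambda^{-1/\nu}\rfloor$, with $\sigma=1$, $x_0=x^*$ and $\delta=0$. This gives the bound $2C\lambda^{1/\nu}$. We will use the slack in both constants later.

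By Cauchy–Schwarz, (10) implies
$$\|(T_\lambda)_I\|\lesssim N(\lambda),\qquad N(\lambda):=1+\sqrt{|I|\lambda^{1/\nu}}.\tag{11}$$

**A Markov inequality.** For a polynomial $p$ of degree at most $d$, and nodes $z_i=\lambda\sin^2(\pi i/2d)\ge\lambda i^2/d^2$,
$$|p'(0)|\le2\sum_{i=1}^d\frac{|p(z_i)-p(0)|}{z_i}.\tag{12}$$
To see this, differentiate the Lagrange interpolant of $p-p(0)$ at $z_0=0$. The barycentric weights $w_i$ of these Chebyshev nodes satisfy $|w_i/w_0|\le2$ [Berrut and Trefethen, 2004].

Applying (12) to $p(z)=(G_z\mathbf1)_n$ on $[0,1]$ gives
$$A\lesssim n^2,\qquad\text{and hence}\qquad\log\bar A\lesssim1.\tag{13}$$

**Lemma 2.** *If $I$ is partitioned into $k$ intervals $I'$, each with $A(I')\le a$, where $a\ge1$, then $A(I)\lesssim k^2a$.*

*Proof.* Put $\lambda=1/(4a)$. Let $p(z)=\sum_i(-z)^ip_i$ be the last entry of $(\mathrm{Id}+zW_I)^{-1}\mathbf1$. Then $p_i\ge0$ and $p_1=A(I)$.

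Split $W_I=X+Y$ into its block-diagonal part $X$ and the remainder $Y$. We have $\|(\mathrm{Id}-2\lambda X)^{-1}\|\le2$, and $((\mathrm{Id}-2\lambda X)^{-1}Y)^k=0$. Therefore
$$\sum_i(2\lambda)^ip_i\le\|(\mathrm{Id}-2\lambda W_I)^{-1}\|\le2\sum_{i<k}A^i\le\bar A^k .$$
Truncating $p$ at degree $d=\lceil k\log_2\bar A\rceil$ changes it by at most 1 on $[0,\lambda]$. By (9) and (12), $p_1\lesssim d^2/\lambda\lesssim k^2a$. ∎

The next lemma is the main step. It limits how much buffers that forget little can accelerate the remaining ones.

**Lemma 3.** *Split the buffers into a fast set and a slow set, and write $W_I=W^f+W^s$ accordingly. Suppose $\|W^f\|\le S$, where $S\ge1$. Suppose also that each slow buffer satisfies*
$$W_j(t,s)=b_{j,s}(c_{j,t}-c_{j,s})\qquad(s<t\text{ in }I)$$
*for some numbers $b_{j,s},c_{j,t}\in[0,\bar A^2]$. Then $A(I)\lesssim S+|I|S^q$.*

*Proof.* Restrict all matrices to $I$, and put $\lambda=1/(16CS)$.

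*Step 1: remove the fast buffers.* The matrix $W^f$ is nondecreasing in $t$. Hence $W^fy$ is a combination of the vectors $\mathbf1_{\ge a}$ whose coefficients have absolute sum at most $S\|y\|_\infty$. By (9), the matrix $E=\lambda G_\lambda W^f$ has $\|E\|\le1/4$.

Let $G^s=(\mathrm{Id}+\lambda W^s)^{-1}$ and $T^s=\mathrm{Id}-G^s$. Since $\mathrm{Id}+\lambda W^s=(\mathrm{Id}+\lambda W)(\mathrm{Id}-E)$,
$$T^s=(\mathrm{Id}-E)^{-1}(T_\lambda-E).$$
By (11), $N':=1+\|T^s\|\lesssim N(\lambda)$.

*Step 2: factor $T^s$ with bounded vectors.* Consider the system with state $(x,(u_j)_{j\text{ slow}})$ and input $f_s$, whose step $s$ is
$$u_j\leftarrow u_j+b_{j,s}(f_s-\lambda x),\qquad x\leftarrow x+\sum_j(c_{j,s+1}-c_{j,s})u_j .$$
From the zero state, its $x$-trajectory is $T^sf/\lambda$.

Let $\Phi_t$ be its zero-input transition matrix from the start of $I$ to time $t$. Each step consists of two shears, so $\det\Phi_t=1$. From a general initial state, the $x$-trajectory is $G^s$ applied to the trajectory with the $u_j$ held constant. Since $\|G^s\|\le N'$, the entries of $\Phi_t$ are bounded by a fixed polynomial in $n$, $\bar A$ and $N'$. By Cramer's rule, so are the entries of $\Phi_t^{-1}$.

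Let $h_t$ be the first row of $\Phi_t$. Let $k_s$ be $\lambda\Phi_{s+1}^{-1}$ applied to the state produced by a unit input at step $s$. Then
$$T^s(t,s)=\langle h_t,k_s\rangle\qquad(s<t).$$
These vectors have dimension at most $M+1$ and Euclidean length at most some $\Gamma\ge1$ with $\log\Gamma\lesssim1$.

*Step 3: a volume argument.* Scan $I$ from left to right. Close the current block at the first $t$ for which $\sum_{s\in\text{block}}|T^s(t,s)|>1/2$, and start a new block at $t+1$. Let $t_1<\dots<t_k$ be the closing indices. For block $i$, choose signs so that the sum $w_i=\sum\pm k_s$ over its indices $s<t_i$ satisfies $\langle h_{t_i},w_i\rangle>1/2$.

Let $\mathcal Z_0$ be the ball of radius $1/\Gamma$ about the origin, and let $\mathcal Z_i=\mathcal Z_{i-1}+[-w_i,w_i]$. On $\mathcal Z_{i-1}$ we have $|\langle h_{t_i},\cdot\rangle|\le N'$. Every chord of $\mathcal Z_{i-1}$ parallel to $w_i$ therefore has length at most $4N'|w_i|$. Adding the segment lengthens each such chord by $2|w_i|$. By Fubini's theorem,
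$$\operatorname{vol}\mathcal Z_i\ge\Big(1+\frac1{2N'}\Big)\operatorname{vol}\mathcal Z_{i-1}.$$
All these bodies lie in the ball of radius $1+n\Gamma$. Hence $k\lesssim N'$.

*Step 4: conclude.* Make each closing index a piece of its own. This partitions $I$ into at most $2k+1$ intervals $I'$ with $\|T^s_{I'}\|\le1/2$. On each of them, $\lambda W^s_{I'}=\sum_{i\ge1}(T^s_{I'})^i$ has norm at most 1. So $A(I')\le1/\lambda+S\le2/\lambda$, and Lemma 2 gives
$$A(I)\lesssim N(\lambda)^2/\lambda\lesssim S+|I|S^q.\qquad∎$$

**Proof of Theorem 2.** We may assume that all $\alpha_{j,t}$ and $\beta_{j,t}$ are positive. Indeed, $G_\lambda$ and $\lambda^{-1/\nu}V_t(\lambda)$ are jointly continuous in the coefficients and in $\lambda\in[0,1]$. Small perturbations therefore preserve (9) and (10), thanks to the slack, and $A$ varies continuously.

Then $W_j(t,s)=b_{j,s}(c_{j,t}-c_{j,s})$, where
$$b_{j,s}=\frac{\alpha_{j,s}}{\prod_{u\le s}\beta_{j,u}},\qquad c_{j,t}=\sum_{v<t}\gamma_{j,v}\prod_{u\le v}\beta_{j,u}.$$
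Put $b_{j,n}=0$ and $\bar b_j(t)=\sum_{s\le t}b_{j,s}$. The last row of $W_j$ sums to at most $A$, so
$$\bar b_j(t)\,(c_{j,n}-c_{j,t})\le\bar A.\tag{14}$$

Define the *epoch* of buffer $j$ at time $t$ as $\lfloor\log\bar b_j(t)/\log\bar A\rfloor$. It is nondecreasing in $t$. Call the buffer *slow on $I$* if its epoch is constant on $I$. Such a buffer meets the hypothesis of Lemma 3. To check this, divide $b_j$ by $\bar b_j(\max I)$, multiply $c_{j,t}-c_{j,\min I}$ by the same number, and use (14).

On the other hand, if the epoch at $t'$ exceeds the epoch at $t$ by at least 2, then (14) gives
$$\sum_{s\le t}\big(W_j(n,s)-W_j(t',s)\big)=\bar b_j(t)(c_{j,n}-c_{j,t'})\le1.\tag{15}$$

Let $\Theta_p=\sum_{i<p}q^i=\nu(1-q^p)$. We prove the following by induction on $p=0,\dots,M$.

*Claim $p$.* If all buffers outside a set $\mathcal F$ of size $p$ are slow on $I$, then
$$\Big\|\sum_{j\in\mathcal F}(W_j)_I\Big\|\lesssim|I|^{\Theta_p}.$$

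Claim 0 is trivial. For $p\ge1$, partition $I$ greedily from the left into maximal intervals $I_1,I_2,\dots$ on each of which some buffer of $\mathcal F$ is slow. Singletons always qualify. Claim $p-1$ and Lemma 3 give
$$A(I_i)\lesssim|I_i|^{\Theta_{p-1}}+|I_i|^{1+q\Theta_{p-1}}\lesssim|I_i|^{\Theta_p}.$$

By maximality, every buffer of $\mathcal F$ advances at least one epoch between $\min I_i$ and $\min I_{i+1}$. Apply (15) with $t=\max I_i$ and $t'=\min I_{i+3}$, and then Lemma 2 with four pieces:
$$\sum_{s\in I_i}\sum_{j\in\mathcal F}W_j(\max I,s)\le M+A(I_i\cup\dots\cup I_{i+3})\lesssim\sum_{v=0}^3|I_{i+v}|^{\Theta_p}.\tag{16}$$
If fewer than three intervals follow $I_i$, the union reaches $\max I$ and (16) holds directly. Summing over $i$ and using $\Theta_p\ge1$ proves Claim $p$.

Claim $M$ gives $A\lesssim n^{\Theta_M}$. Together with (13) and $\kappa\le4A$, this proves the theorem. ∎

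## D PROOF OF THEOREM 3

Put $w_j=\min\{n/K,\lfloor1/(1-\beta_j)\rfloor\}$, and order the buffers so that $w_1\le\dots\le w_M$. Then $\beta_j^v\ge1/e$ for $0\le v<w_j$, with the convention $0^0=1$. Let $\ell_j=Kw_j$, $I_j=\{0,\dots,\ell_j\}$ and $a_j=1+A(I_j)/\ell_j$.

For $w_i\le w\le n/K$, buffer $i$ contributes to $A(\{0,\dots,Kw\})$ the amount
$$\gamma_i\sum_{v<w}(w-v)\beta_i^v\ \in\ \Big[\frac{\gamma_iww_i}{2e},\ 2\gamma_iww_i\Big].$$
It follows that $A\lesssim na_M$. It also follows that, for $j\ge2$, the buffers $i<j$ contribute $\lesssim\ell_ja_{j-1}$ to $A(I_j)$.

The buffers $i\ge j$ meet the slow hypothesis of Lemma 3 on $I_j$. In accumulation group $v<w_j$, take $b=\beta_i^{-v}/K\le e$, and let $c$ increase by $\gamma_i\beta_i^v$ at the end of the group. Then $c\le\gamma_iw_j\le A$. Lemma 3 gives
$$a_1\lesssim1,\qquad a_j\lesssim a_{j-1}+(\ell_ja_{j-1})^q .$$

The matrix $W$ is invariant under shifts by multiples of $K$. Applying Lemma 2 to pieces of length $\ell_j$ gives $A\lesssim(n/\ell_j)^2\ell_ja_j$. With $\rho=\max\{1,n^2/A\}$, this implies $\ell_j\lesssim\rho a_j$. Since $q/(1-q)=\nu-1$, we obtain
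$$a_j\lesssim a_{j-1}+(\rho a_{j-1})^{\nu-1}.$$

Put $\Sigma_j=\sum_{i<j}(\nu-1)^i$. Induction gives $a_j\lesssim\rho^{\Sigma_j-1}$, so
$$n\le\rho A/n\lesssim\rho a_M\lesssim\rho^{\Sigma_M}.$$
By (13), $\rho\lesssim n^2/A$. Hence $\kappa\le4A\lesssim n^{2-1/\Sigma_M}$.

It remains to compare the exponents. Using $\Sigma_M=1+(\nu-1)\Sigma_{M-1}$,
$$1+q\vartheta_{M-1}-\vartheta_M=\frac{q\,(\nu-1)^{M-1}(\Sigma_{M-1}-1)}{\Sigma_{M-1}\Sigma_M}.$$
This is positive for $M\ge3$. Since $\vartheta_2=\theta_2$ and $\vartheta_M<2$, recursion (3) gives $\vartheta_M<\theta_M$ for all $M\ge3$. ∎

## E PROOF OF THEOREM 4

Inequalities (10) and (11) used only $\delta=0$. Inequality (9) still holds for $a=0$, by varying $x_0$, so (13) holds too. For other $a$, (9) was used once in Lemma 2 and once in Lemma 3. We replace it by the bound
$$\|(G_z)_I\|\le2C\,N(z),$$
which follows from (10). Put $\varphi(a)=aN(1/a)$. This function is increasing, and $\varphi(a)/a$ is decreasing.

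**Lemma 2.** The truncated polynomial is now $\lesssim N(z)$ on $[0,\lambda]$. Put $z_*=\lambda/d^2$. Since $N(z)/z$ is decreasing, (12) gives
$$p_1\lesssim\frac{N(z_*)}{z_*}\sum_{i\ge1}i^{1/\nu-2}.$$
The conclusion becomes $A(I)\lesssim\varphi(k^2a)$.

**Lemma 3.** Take $\lambda=1/(8C\varphi(S))$. Then $\|E\|\le2CN(\lambda)\lambda S\le1/4$, and the rest of the proof is unchanged. The conclusion becomes $A(I)\lesssim\varphi(N(\lambda)^2/\lambda)$.

**Induction.** Say that a bound has *gap* $g\in(0,1]$ if it is $|I|^{\nu(1-g)}$ up to the hidden factors. For such a bound $a$, the quantity $N(1/a)$ is $|I|^{g/2}$ up to these factors. So $a\mapsto\varphi(a)$ multiplies the gap by $r$, and $a\mapsto aN(1/a)^2$ multiplies it by $q$.

The modified Lemma 3 therefore multiplies the gap by $qr^2$. The four-piece step (16) multiplies it by another $r$. The resulting exponents are at least $\nu(1-q)=1$, so the summation after (16) remains valid. Starting from gap 1 at $p=0$, we obtain $A\lesssim n^{\nu(1-(qr^3)^M)}$. ∎

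## F PROOF OF COROLLARY 1

**Lower bound.** Take a one-dimensional problem with $\lambda=\min\{1,1/(4A)\}$ and $R(x_0)=\lambda^\zeta$. As in Appendix C, $\mathbb E\,R(x_n)\ge\frac49\lambda^\zeta$, and $A\lesssim n^{\theta_M}$.

**Upper bound.** Use Algorithm 1 with the notation of Appendix B. Let $r_k$ be the expected loss after stage $k$, with $r_{-1}=R(x_0)\le1$. During stage $k$, the expected loss stays below $\frac43r_{k-1}$. Also,
$$\sum_{\lambda_i\le\mu}\lambda_i^{1+1/\nu}\le\int_0^\infty\min\{\mu,s^{-\nu}\}^{1+1/\nu}\,ds\le2\mu .$$

By (4) and (8), we can enlarge $B\lesssim1$ so that stage $u$ adds at most $\epsilon r_{u-1}\mu/\mu_u$ to the loss in the eigenvalues at most $\mu$, for every $\mu\le1$.

Stage $k$ does not amplify the existing loss in eigenvalues below $\mu_k$. It multiplies the rest by at most $\epsilon$, and it adds noise at most $3\epsilon r_{k-1}$. Hence
$$r_k\le\mu_k^\zeta+4\epsilon\sum_{u=0}^k\frac{\mu_k}{\mu_u}\,r_{u-1}.$$

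We show $r_k\le2\mu_k^\zeta$ by induction. The hypothesis gives $r_{u-1}\le8\mu_u^\zeta$ for $u\le k$. Since $\zeta\le1$, the right side is then at most $\mu_k^\zeta(1+32\epsilon(J+1))=2\mu_k^\zeta$.

Choosing the largest $J$ whose schedule fits in $n$ samples, and padding with idle steps, completes the proof. ∎
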